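# The Computational Cost of Undercomplete POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Undercomplete POMDPs whose emission matrices have minimum singular value at least $\alpha$ can be learned from polynomially many samples. We study how much computation they require. For models of size $n$, we show that under the randomized Exponential Time Hypothesis every learning or planning algorithm needs time $n^{\Omega(\alpha^{-2}+\alpha^{-1}\log n)}$. We give a planner that matches this exponent up to a constant factor. Both bounds improve on those previously known. For models with $S$ states, we determine the exponent up to a factor $\log n$: it is $\min\{S,(S/\alpha^2)^{1/3},\alpha^{-2}\}$. Finally, we show that the Bayes filter is guaranteed to forget its prior in logarithmically many steps exactly when $\alpha>1/2$.

## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) must gather enough data to identify good behavior, and must then compute that behavior. Both tasks are intractable in the worst case. An informative sensor helps with both, but it need not help with them equally.

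Jin, Kakade, Krishnamurthy and Liu [1] showed that the first task is tractable for *undercomplete* POMDPs. If all emission matrices have minimum singular value at least $\alpha$, their algorithm OOM-UCB uses a number of samples polynomial in the model size and $1/\alpha$. They obtain a polynomial running time only for deterministic dynamics. This leaves a quantitative question:

> *How fast can an algorithm be if its only assumption is the singular value condition?*

For models of size $n$, earlier work places the time needed for planning between $n^{\Omega(\alpha^{-1}\log n)}$ [2] and $n^{\mathcal O(\alpha^{-2}\log n)}$ [3]. We show that neither bound is tight.

**Our contributions.** Our main result is that the optimal planning time is
$$n^{\Theta(\alpha^{-2}+\alpha^{-1}\log n)}.$$
The lower bound assumes the randomized Exponential Time Hypothesis (ETH) and holds for $\alpha$ ranging from a constant down to a small inverse power of $n$. It also applies to learning, so it limits every computational improvement of OOM-UCB.

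The new term $\alpha^{-2}$ comes from a sensor that reports a random point on a hidden line in a projective plane. This sensor conceals about $\alpha^{-2}$ alternatives for about $\alpha^{-2}$ steps. The upper bound shows that no sensor conceals many more: after $\mathcal O(\alpha^{-1}\log n)$ steps, the past affects the belief through only $\mathcal O(\alpha^{-2})$ dimensions, up to a small expected error.

Our second result accounts for the number of states. Put
$$\kappa(S,\alpha)=\min\{S,\ (S/\alpha^2)^{1/3},\ \alpha^{-2}\}.$$
The optimal planning time lies between $n^{\Omega(\kappa)}$ and $n^{\mathcal O(\kappa\log n)}$. The middle term is the smallest when $S^{-1}\le\alpha\le S^{-1/4}$. For example, at $\alpha=S^{-1/2}$ and $n=\mathrm{poly}(S)$ the answer is $\exp(\tilde\Theta(S^{2/3}))$, whereas the earlier upper bounds are exponential in $S$.

Our third result is unconditional. Every emission matrix with $\alpha>1/2$ satisfies $\|\mathbb Ov\|_1\ge(2\alpha-1)\|v\|_1$, and the constant is optimal. At $\alpha=1/2$ the best constant falls to order $S^{-1/2}$, and the filter can need polynomially many steps to forget its prior.

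### 1.1 Related work

Planning in general POMDPs is PSPACE-complete [4]. The sample complexity guarantee of [1] has been extended, sharpened and complemented by statistical lower bounds [5, 6, 7]. Those works do not give efficient algorithms.

Golowich, Moitra and Rohatgi [2] study *$\gamma$-observable* models, in which $\|\mathbb O_hv\|_1\ge\gamma\|v\|_1$ for all zero-sum $v$. They prove filter stability, give a planner with running time $n^{\mathcal O(\gamma^{-4}\log n)}$, and prove an ETH lower bound of $n^{\Omega(\gamma^{-1}\log n)}$. The term $\alpha^{-1}\log n$ in our lower bound is essentially theirs, and we rederive it for completeness. In general, the singular value condition gives only $\gamma\ge\alpha/\sqrt S$.

The closest work is by Dobson, Jog and Shiu [3]. They show that the singular value condition, even restricted to zero-sum vectors, lets one guess the state with probability $\Omega(\alpha^2)$. From this they obtain running time $(AOSH/\varepsilon)^{\mathcal O(\alpha^{-2}\log(H/\varepsilon))}$. Answering a question of Golowich and Rohatgi, they also give an example with constant $\alpha$ whose filter forgets slowly. In terms of $n$, we reduce their exponent by a factor of order $\min\{1/\alpha,\log n\}$ and prove the result optimal. We also determine the values of $\alpha$ for which slow forgetting can occur.

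Several of our tools are classical. Hiding a random constraint in the latent state goes back to [4], and packing equations into digits is the standard reduction to subset sum. Value iteration on a cover of the beliefs appears in [8]. Exterior products were used to study filter stability in [9], and our potential function is the determinant associated with $\ell_1$ Lewis weights [10].

## 2 Preliminaries

**Notation.** We write $\sigma_k(M)$ for the $k$-th largest singular value of $M$, taken to be zero if $k$ exceeds the rank. The Frobenius norm is $\|\cdot\|_F$, the all-ones matrix is $J$, and $\mathcal O,\Omega,\Theta$ hide absolute constants.

### 2.1 Partially observable Markov decision processes

We use the episodic model of [1], with $S$ states, $A$ actions, $O$ observations and horizon $H$. The first state has law $\mu_1$. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$, earns $r_h(o_h)\in[0,1]$ and chooses $a_h$. The next state has law $\mathbb T_h(\cdot|s_h,a_h)$. The matrices $\mathbb O_h\in\mathbb R^{O\times S}$ and $\mathbb T_h(a)\in\mathbb R^{S\times S}$ are column-stochastic.

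Policies may depend on the whole history. A policy is $\varepsilon$-optimal if its expected total reward is at least $V^\star-\varepsilon$, where $V^\star$ is the optimum.

**The computational objective.** A POMDP has *size at most $n$* if $S,A,O,H\le n$ and its entries are rationals with at most $n$ bits. A *planner* is given the model, while a *learner* accesses it by playing episodes. Running time includes the time to execute the output policy for one episode.

### 2.2 Filter operators

Let $M_h(o,a)=\mathbb T_h(a)\,\mathrm{diag}(\mathbb O_h(o|\cdot))$. For a *window* $\tau=(o_h,a_h,\dots,o_{h+L-1},a_{h+L-1})$, put
$$M_\tau=M_{h+L-1}(o_{h+L-1},a_{h+L-1})\cdots M_h(o_h,a_h).$$
These are the observable operators of [1], written in latent coordinates.

For a deterministic policy $\pi$ on these $L$ steps, let $\Gamma(\pi)$ be the set of $O^L$ windows consistent with it. If $s_h\sim\mathbf b$, then $\tau\in\Gamma(\pi)$ occurs with probability $\|M_\tau\mathbf b\|_1$. The resulting belief about $s_{h+L}$ is $M_\tau\mathbf b/\|M_\tau\mathbf b\|_1$.

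## 3 Main Results

### 3.1 Assumptions

The only structural assumption is that of [1].

**Assumption 1.** $S\le O$, and $\sigma_{\min}(\mathbb O_h)\ge\alpha>0$ for every $h$.

The lower bounds use the following hypothesis. By the sparsification lemma [11], it is equivalent to the usual randomized ETH.

**Assumption 2.** There is $c_0>0$ such that no bounded-error algorithm decides satisfiability of 3-CNF formulas with at most $m$ variables and at most $m$ clauses in time $\mathcal O(2^{c_0m})$.

### 3.2 Hardness

We allow $\alpha$ and $S$ to vary with $n$. Call a positive integer function $f$ *regular* if it is nondecreasing, is computable in time $\mathrm{poly}(n)$, and satisfies $f(2n)\le2f(n)$. An algorithm *solves* a POMDP if it returns a $1/4$-optimal policy with probability at least $2/3$.

**Theorem 1.** *Under Assumption 2 there is $c>0$ with the following property. Let $1/\alpha(n)$ and $S(n)$ be regular functions that are at most $n^c$ for large $n$, with $\alpha\le1/16$. Consider POMDPs of size at most $n$ that satisfy Assumption 1 with $\alpha=\alpha(n)$.*

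*(a) No planner or learner solves all of them in time $\mathcal O\big(n^{c(\alpha^{-2}+\alpha^{-1}\log n)}\big)$.*

*(b) Suppose $\kappa=\kappa(S(n),\alpha(n))\ge1/c$ for large $n$. Then no planner or learner solves all those with at most $S(n)$ states and four actions in time $\mathcal O(n^{c\kappa})$.*

Each hard instance uses one emission matrix at all steps. The proof is in Appendix A.

### 3.3 Algorithm

The planner cuts the episode into blocks. It plans exactly within each block and rounds the belief at the block's end. Each window has its own set of rounding targets, built from a low-dimensional subspace.

**Algorithm 1: Low-Rank Value Iteration.** The inputs are the model, an accuracy $\varepsilon$, a rank $k$ and a rate $\rho$.

1. Set $\eta=\varepsilon/(4H^2\sqrt S)$ and $L=\lceil\rho^{-1}\ln(2S/\eta)\rceil$. Divide the steps into blocks of length $L$, the last possibly shorter.
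2. For each window $\tau$ of each block, take the top $\min\{k-1,S\}$ left singular vectors of $M_\tau$. Form all their combinations whose coefficients are multiples of $\eta/\sqrt S$ in $[-1,1]$. Let $Q_\tau$ consist of the Euclidean projections of these combinations onto the probability simplex.
3. Put $Q_1=\{\mu_1\}$. Let $Q_{j+1}$ be the union of the sets $Q_\tau$ over the windows of block $j$.
4. For $\mathbf b\in Q_j$ and a window $\tau$ of block $j$, let $\mathbf b^\tau$ be a point of $Q_\tau$ nearest in $\ell_1$ to $M_\tau\mathbf b/\|M_\tau\mathbf b\|_1$. Choose it arbitrarily if $M_\tau\mathbf b=0$.
5. Let $G_j(\mathbf b,\pi)$ be the expected reward in block $j$, starting from $\mathbf b$ and following $\pi$. With $\hat V=0$ after the last block, compute
$$\hat V_j(\mathbf b)=\max_\pi\Big\{G_j(\mathbf b,\pi)+\sum_{\tau\in\Gamma(\pi)}\|M_\tau\mathbf b\|_1\,\hat V_{j+1}(\mathbf b^\tau)\Big\}.$$
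6. Output the controller that stores $\mathbf b\in Q_j$, follows the maximizing $\pi$ during block $j$, and then replaces $\mathbf b$ by $\mathbf b^\tau$.

### 3.4 Theoretical guarantees

**Theorem 2.** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$, Algorithm 1 with $k=\lceil16/\alpha^2\rceil$ and $\rho=\alpha/8$ returns an $\varepsilon$-optimal policy. Up to a polynomial in the input length, its running time is*
$$(AO)^{\mathcal O(\alpha^{-1}\log(SH/\varepsilon))}\,(SH/\varepsilon)^{\mathcal O(\alpha^{-2})}.$$
*For size at most $n$ and $\varepsilon\ge1/n$, this is $n^{\mathcal O(\alpha^{-2}+\alpha^{-1}\log n)}$. In the same setting, a suitable choice of $(k,\rho)$ gives an $\varepsilon$-optimal policy in time $n^{\mathcal O(\kappa(S,\alpha)\log n)}$.*

Thus Theorem 1(a) is tight for planning, and the exponent in Theorem 1(b) is tight up to a factor $\mathcal O(\log n)$. The proof is in Appendix B.

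## 4 Results for POMDPs with $\alpha>1/2$

Algorithm 1 carries a summary of the distant past from block to block. We now determine when recent history alone is guaranteed to approximate the belief.

**Theorem 3.** *Let $\mathbb O$ be column-stochastic and let $1/2<\alpha\le1$. Suppose every submatrix formed by two columns has second singular value at least $\alpha$, as holds under Assumption 1. Then*
$$\|\mathbb Ov\|_1\ge(2\alpha-1)\|v\|_1\qquad\text{for all }v.$$

In a $\gamma$-observable POMDP, under any policy, the posterior computed from a uniform prior and the last $\mathcal O(\gamma^{-4}\log(S/\varepsilon))$ steps is within expected $\ell_1$ distance $\varepsilon$ of the true posterior [2, Theorem 4.1]. Theorem 3 gives this conclusion with $\gamma=2\alpha-1$. Both the constant and the threshold in Theorem 3 are exact.

**Proposition 4.** *For every $\alpha\in[1/2,1)$ and all sufficiently large even $S$, there are an undercomplete emission matrix with $\sigma_{\min}(\mathbb O)=\alpha$ and a nonzero zero-sum vector $v$ with*
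$$\|\mathbb Ov\|_1=\big(2\alpha-1+2\alpha\sqrt{2/S}\big)\|v\|_1.$$
*For $\alpha=1/2$ there is a model with this sensor in which the posterior computed from a uniform prior and the last $L$ observations has expected $\ell_1$ error at least $1-L\sqrt{2/S}$.*

Appendix C proves both statements. It also shows that the threshold remains $1/2$ under the zero-sum condition of [3].

## 5 Analysis Overview

### 5.1 Hiding information behind a well-conditioned sensor

Suppose the states are divided into *classes*. Call an emission matrix *$p$-leaky* if a uniformly random state of class $z$ behaves as follows. With probability $p$ it emits a symbol $\infty_z$ that names the class. Otherwise it emits one of the remaining symbols, from a distribution that does not depend on $z$.

The erasure sensor has one state per class and achieves singular value $\alpha$ with $p=\alpha$. Larger classes allow a much smaller leak.

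**Lemma 5.** *For powers of two $d\le q$ with $q\ge2$, there is an explicit undercomplete $\frac1{q+1}$-leaky emission matrix with $q$ classes of $d$ states each and $\sigma_{\min}\ge\sqrt d/(q+1)$.*

When $d=q$, the states are lines, their classes are slopes, and $\infty_z$ is a point at infinity. The leak probability is then about $\alpha^2$, and there are about $\alpha^{-2}$ classes. Our reduction packs $\Theta(\log n)$ clauses into each class.

### 5.2 Bounding the rank of the filter by the spread of the emissions

Fix a step and write $D_o=\mathrm{diag}(\mathbb O(o|\cdot))$. If a sensor conceals a $k$-dimensional space, then each $D_o$ acts on that space almost as a scalar. The next lemma limits this possibility.

**Lemma 6.** *Let $\mathbb O$ satisfy Assumption 1, let $U\in\mathbb R^{S\times k}$ have orthonormal columns, and let $(P_o)$ be any probability vector. Write $\lambda_{o1},\dots,\lambda_{ok}$ for the eigenvalues of $E_o=U^\top D_oU$, and set*
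$$\mathcal D=\sum_{o,i}\big(\sqrt{\lambda_{oi}}-\sqrt{P_o}\big)^2.$$

*(a) $\mathcal D\ge\alpha k/2-\sqrt k$.*

*(b) If $k\ge4$, then $\mathcal D\ge\min\{1,\alpha^2k^3/(288S)\}$.*

Each observation shrinks a suitable $k$-dimensional volume by a factor $1-\mathcal D/(2k)$, and transitions never increase that volume. This gives the following.

**Lemma 7.** *Under Assumption 1, let either*

- *$k=\lceil16/\alpha^2\rceil$ and $\rho=\alpha/8$, or*
- *$k=\max\{4,\lceil(S/\alpha^2)^{1/3}\rceil\}$ and $\rho=1/(576k)$.*

*Then every deterministic policy $\pi$ on $L$ consecutive steps satisfies*
$$\sum_{\tau\in\Gamma(\pi)}\sigma_k(M_\tau)\le2S(1-\rho)^L.$$

### 5.3 Bounding suboptimality by the rank of the filter

Whatever the belief before a block, the unnormalized belief after window $\tau$ lies within $\sigma_k(M_\tau)$ of a subspace that depends only on $\tau$. Lemma 7 therefore bounds the expected rounding error of Algorithm 1 for all policies and all starting beliefs. Values are Lipschitz in the belief, so these errors add over the blocks.

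## 6 Conclusion

The singular value condition leaves two computational costs. A planner must search windows of length $\alpha^{-1}\log n$, and it must track $\alpha^{-2}$ directions that can outlive those windows. Both terms in the resulting exponent are necessary under randomized ETH. Our upper bounds assume a known model, and we do not give a learner that attains them. We also leave a factor $\log n$ between the exponents in the bounds that depend on $S$.

## References

[1] C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.

[2] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[3] O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

[4] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. Mathematics of Operations Research, 1987.

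[5] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[6] F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. ICLR, 2023.

[7] F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. ICML, 2023.

[8] D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? NeurIPS, 2007.

[9] R. Atar, O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. SIAM Journal on Control and Optimization, 1997.

[10] D. Lewis. Finite dimensional subspaces of $L_p$. Studia Mathematica, 1978.

[11] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? Journal of Computer and System Sciences, 2001.

## Appendix A: Proof of Hardness Results

### A.1 Proof of Lemma 5

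Let $G=\mathbb F_2^{\log_2d}$, and fix a surjective additive map $\psi:\mathbb F_q\to G$. States are pairs $(z,c)\in\mathbb F_q\times G$, with class $z$. Put $p=1/(q+1)$. State $(z,c)$ emits $\infty_z$ with probability $p$. Otherwise it emits $(x,\psi(zx)+c)$ for a uniform $x\in\mathbb F_q$.

There are $qd+q$ observations. If $c$ is uniform, the pair is uniform on $\mathbb F_q\times G$, so the sensor is $p$-leaky.

Each state can emit $q$ pairs. Distinct states of one class share none. States of different classes share exactly $q/d$, because $x\mapsto\psi((z-z')x)$ is additive and surjective. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each class. The counts give
$$\mathbb O^\top\mathbb O=(1-p)^2\Big(\frac{I-\Pi}{q}+\frac J{qd}\Big)+p^2d\,\Pi\ \succeq\ \frac{q(I-\Pi)+d\,\Pi}{(q+1)^2}\ \succeq\ \frac d{(q+1)^2}I.\qquad\blacksquare$$

### A.2 Encoding a formula

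Let $\varphi$ have at most $m$ variables and at most $m$ clauses, each with three literals (repetitions allowed). Fix positive integers $K$ and $B$.

**Equations.** For each clause, introduce two new Boolean variables $y,y'$ and the equation
$$(\text{sum of its three literals})+y+y'-3=0.$$
The system has at most $3m$ variables. It has a Boolean solution if and only if $\varphi$ is satisfiable.

Split the equations into $K$ groups of at most $g=\lceil m/K\rceil$. Let $F_j$ be the sum of the left sides in group $j$, weighted by $1,4,4^2,\dots$. Each left side is an integer in $[-3,2]$, so the first nonzero one cannot be cancelled by later ones. Hence $F_j=0$ exactly when all equations in group $j$ hold.

The absolute values of the coefficients of $F_j$, including its constant term, sum to at most $W=4^{g+1}$. Arrange the variables in $N=\lceil3m/B\rceil$ blocks $x_h\in\{0,1\}^B$, padding if needed. Absorbing the constant term into the first block, write
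$$F_j(x)=\sum_{h=1}^Nf_{jh}(x_h),\qquad|f_{jh}|\le W.$$

**The POMDP.** Take any $p$-leaky sensor with at least $8K+2$ classes. The horizon is $N+1$.

1. **States.** The classes are the tuples $(j,\theta,R,R')\in\{1,\dots,K\}\times\{0,1\}\times\{\pm1\}^2$, together with absorbing classes *win* and *lose*. Any other classes are unreachable. Initially $j$ and $\theta$ are independent and uniform, and $R=R'=1$. At every step the state is drawn afresh, uniformly from the current class.
2. **Actions.** At step $h\le N$ the agent either plays some $x_h\in\{0,1\}^B$ or guesses the bit $\theta$. There are $2^B+2$ actions.
3. **Transitions.** A correct guess leads to *win*, and a wrong guess to *lose*. Playing $x_h$ preserves $j$ and $\theta$. Independently, each of $R$ and $R'$ is replaced with probability $1/h$ by a fresh random sign of mean $f_{jh}(x_h)/W$.
4. **Rewards.** The *payoff* of a class is $1$ for *win*, $0$ for *lose*, and $(3-RR')/4$ for a tuple. At step $N+1$ the observation $\infty_z$ earns the payoff of $z$. All other rewards are zero.

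The guessing actions make every leak before the last step worth exactly the maximal payoff, whatever the formula is.

**Lemma 8.** *Let*
$$v(x)=\frac34-\frac1{4KN^2W^2}\sum_jF_j(x)^2.$$
*Then*
$$V^\star=p\Big[1-(1-p)^N\big(1-\max_xv(x)\big)\Big].$$

*Proof.* The expected reward is $p$ times the expected payoff.

Suppose a fixed assignment $x$ is played. The last replacement of $R$ occurs at a uniformly random step in $\{1,\dots,N\}$, and likewise for $R'$. Given $j$, the final values of $R$ and $R'$ are therefore independent with mean $F_j(x)/(NW)$. The expected payoff is $v(x)$, which is at least $1/2$.

Consider the policy that plays a maximizer of $v$ and guesses $\theta$ as soon as a leak shows it. Its expected payoff is $1-(1-p)^N(1-\max v)$.

For the converse, sample in advance the policy's randomness and the symbols that would be shown at steps without a leak. These are independent of the leak indicators and of the randomness driving the classes. Conditioned on them, the policy follows a fixed action sequence until its first leak. There are two cases.

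- If the sequence contains no guess, it is an assignment $x$. The expected shortfall from payoff $1$ is then at least $(1-p)^N(1-v(x))$.
- If its first guess is at step $h$, the expected shortfall is at least $(1-p)^h/2$.

Both quantities are at least $(1-p)^N(1-\max v)$. ∎

If $\varphi$ is satisfiable, then $V^\star=p[1-(1-p)^N/4]$. Otherwise $V^\star$ is smaller by at least
$$\Delta=\frac{p(1-p)^N}{4KN^2W^2}.$$
Run $\lceil1/\Delta\rceil$ copies in succession, resetting the state independently between copies. Optimal values add, so the gap becomes at least $1$.

### A.3 Choice of parameters

**Proposition 9.** *There is an integer constant $C$ with the following property. Let $\ell$, $1/\alpha$ and $S$ be positive integers with $2\le1/\alpha\le2^\ell$ and $S\le2^{4\ell}$. Suppose that either*

*(i) $\kappa=\kappa(S,\alpha)\ge128$ and $m\le2\ell\kappa$, or*

*(ii) $m\le2\ell^2/\alpha$.*

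*Then in time $2^{C\ell}$ one can map $\varphi$ to a number $v_0$ and a POMDP of size at most $2^{C\ell}$ satisfying Assumption 1. If $\varphi$ is satisfiable then $V^\star=v_0$, and otherwise $V^\star\le v_0-1$. In case (i), the POMDP has four actions and at most $S$ states.*

*Proof.* (i) Let $q$ be the largest power of two at most $\kappa/8$, so that $q\ge16$. Let $d$ be the least power of two at least $\max\{1,4\alpha^2q^2\}$. Then $d\le\max\{1,8\alpha^2q^2\}$.

Since $\kappa\le\alpha^{-2}$, we have $d\le q$. Since $\kappa\le S$ and $\alpha^2\kappa^3\le S$, we have $qd\le S$. Also $\sqrt d/(q+1)\ge2\alpha q/(q+1)\ge\alpha$.

Use Lemma 5 with $K=q/16$ and $B=1$. There are enough classes, because $8K+2\le q$. From $m\le32\ell q$ we get $g\le512\ell$ and $N\le96\ell q$. Hence $W=2^{\mathcal O(\ell)}$ and $(1-p)^N\ge e^{-N/q}\ge e^{-96\ell}$.

(ii) Use the erasure sensor, which shows the state with probability $p=\alpha$ and otherwise shows a blank. Its Gram matrix is $\alpha^2I+(1-\alpha)^2J$. Take $K=m$ and $B=\ell$. Then $W=16$ and $N\le6\ell/\alpha+1$, so $(1-p)^N\ge e^{-2\alpha N}=2^{-\mathcal O(\ell)}$.

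In both cases $1/\Delta$, the model dimensions and the construction time are $2^{\mathcal O(\ell)}$. ∎

### A.4 Proof of Theorem 1

Take $c\le\min\{1/C,1/128\}$. Let $\alpha_\ell$ and $\kappa_\ell$ be the values of $\alpha$ and $\kappa$ at $n=2^{C\ell}$. Define
$$m_\ell=\ell\alpha_\ell^{-2}+\ell^2\alpha_\ell^{-1}\ \text{ for part (a)},\qquad m_\ell=\ell\kappa_\ell\ \text{ for part (b)}.$$

For large $\ell$, Proposition 9 applies to every $m\le m_\ell$. For part (b), use case (i). For part (a), use case (ii) if the second term of $m_\ell$ is the larger. Otherwise use case (i) with $S=\alpha_\ell^{-4}$, for which $\kappa=\alpha_\ell^{-2}\ge256$.

Regularity gives $m_{\ell+1}\le4^{C+1}m_\ell$. Given a large $m$, choose the least $\ell$ with $m_\ell\ge m$. Then $m_\ell=\mathcal O(m)$. Moreover $\ell\le cm_\ell$, because $m_\ell\ge\ell^2$ in part (a) and $\kappa_\ell\ge1/c$ in part (b).

Build the POMDP and run the supposed algorithm, simulating episodes if it is a learner. Estimate the value of its output to within $1/8$ from $\mathcal O(H^2)$ episodes, and accept if the estimate exceeds $v_0-1/2$. A constant number of repetitions decides $\varphi$ with bounded error.

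The total time is $2^{\mathcal O(\ell)}\cdot2^{cC^2m_\ell}=2^{\mathcal O(cm)}$, where the implied constant does not depend on $c$. For small enough $c$ this contradicts Assumption 2. ∎

## Appendix B: Analysis of Low-Rank Value Iteration

### B.1 Proof of Lemma 6

Let $u_s\in\mathbb R^k$ be row $s$ of $U$, and put $\ell_s=\|u_s\|_2^2$. Then
$$E_o=\sum_s\mathbb O(o|s)\,u_su_s^\top,\qquad\sum_su_su_s^\top=I,\qquad\sum_s\ell_s=k.$$

**Part (a).** Let $y_o$ be the vector $(\mathbb O(o|s)\ell_s)_s$. Dropping nonnegative cross terms,
$$\|E_o\|_F^2=\sum_{s,s'}\mathbb O(o|s)\,\mathbb O(o|s')\,\langle u_s,u_{s'}\rangle^2\ge\|y_o\|_2^2.$$
The columns $\mathbb O^\dagger e_o$ of the pseudoinverse have norm at most $1/\alpha$. Therefore
$$k=\mathrm{tr}\big(\mathbb O^\dagger\mathbb O\,\mathrm{diag}(\ell_s)\big)=\sum_o\langle\mathbb O^\dagger e_o,y_o\rangle\le\frac1\alpha\sum_o\|E_o\|_F.$$

On the other hand, $\lambda_{oi}\le2P_o+2(\sqrt{\lambda_{oi}}-\sqrt{P_o})^2$. Take the Euclidean norm over $i$, bound the norm of the second term by its sum, and add over $o$. This gives $\sum_o\|E_o\|_F\le2\sqrt k+2\mathcal D$. Combining the two bounds proves (a).

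**Part (b).** Assume $\mathcal D\le1$, and write $E_o=\sum_i\lambda_{oi}\xi_{oi}\xi_{oi}^\top$ with orthonormal eigenvectors.

Call $o$ *common* if $P_o>8/k$. There are at most $k/8$ common observations. Call a pair $(o,i)$ *large* if $o$ is not common and $\lambda_{oi}>32/k$. A large pair contributes at least $8/k$ to $\mathcal D$, so there are at most $k/8$ large pairs.

In the space of symmetric matrices with the Frobenius inner product, let $\mathcal Z$ be the span of:

- the identity;
- the matrices $E_o$ for common $o$;
- the matrices $\xi_{oi}\xi_{oi}^\top$ for large pairs.

Then $\dim\mathcal Z\le1+k/4\le k/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$.

For common $o$ we have $\Pi E_o=0$. For any other $o$,
$$\Pi E_o=\Pi\sum_{i:\,(o,i)\text{ not large}}(\lambda_{oi}-P_o)\,\xi_{oi}\xi_{oi}^\top.$$
Every term in this sum has $(\sqrt{\lambda_{oi}}+\sqrt{P_o})^2\le72/k$. Applying the singular value bound to each matrix coordinate, we obtain
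$$\frac{72\,\mathcal D}k\ \ge\ \sum_o\|\Pi E_o\|_F^2\ \ge\ \alpha^2\sum_s\|\Pi(u_su_s^\top)\|_F^2.\tag{1}$$

To bound the last sum, set $t=k/S$ and $\omega_s=\min\{1,t/\ell_s\}$, with $\omega_s=1$ if $\ell_s=0$. Then
$$\sum_s\omega_s\|u_su_s^\top\|_F^2=\sum_s\ell_s\min\{\ell_s,t\}\ge\sum_st\Big(\ell_s-\frac t4\Big)=\frac{3kt}4.$$
For any $Z$ with $\|Z\|_F=1$,
$$\sum_s\omega_s(u_s^\top Zu_s)^2\le t\sum_s\|Zu_s\|_2^2=t.$$
Subtract this contribution for each element of an orthonormal basis of $\mathcal Z$. Since $\omega_s\le1$,
$$\sum_s\|\Pi(u_su_s^\top)\|_F^2\ge\frac{3kt}4-\frac{kt}2=\frac{k^2}{4S}.$$
Together with (1), this proves (b). ∎

### B.2 Proof of Lemma 7

The claim is trivial if $k>S$, so assume $k\le S$. For $X\in\mathbb R^{S\times k}$, define
$$\Phi(X)=\inf_w\det\big(X^\top\mathrm{diag}(w)^{-1}X\big)^{1/(2k)},$$
where $w$ ranges over positive probability vectors. By continuity, the infimum is unchanged if we allow $w_s=0$ on zero rows of $X$ and omit those rows. Using $w_s\le1$ for one bound and uniform $w$ for the other,
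$$\det(X^\top X)^{1/(2k)}\le\Phi(X)\le\sqrt S\,\det(X^\top X)^{1/(2k)}.\tag{2}$$

**Transitions.** For column-stochastic $T$ and any vector $y$, Cauchy–Schwarz gives
$$\sum_s\frac{(Ty)_s^2}{(Tw)_s}\le\sum_s\frac{y_s^2}{w_s}.$$
Apply this to all $y$ in the column space of $X$. The determinant is monotone on positive semidefinite matrices, so $\Phi(TX)\le\Phi(X)$.

**Observations.** We claim that
$$\sum_o\Phi(D_oX)\le(1-\rho)\,\Phi(X).\tag{3}$$
Both sides vanish if $X$ has rank below $k$. Otherwise fix a positive $w$ and put
$$\Sigma=X^\top\mathrm{diag}(w)^{-1}X,\qquad U=\mathrm{diag}(w)^{-1/2}X\Sigma^{-1/2},\qquad P_o=\sum_s\mathbb O(o|s)w_s.$$
The matrix $U$ has orthonormal columns. If $P_o=0$ then $D_o=0$. If $P_o>0$, use the weights $D_ow/P_o$ in the definition of $\Phi(D_oX)$. The resulting matrix is $P_o\Sigma^{1/2}E_o\Sigma^{1/2}$. By the AM–GM inequality,
$$\Phi(D_oX)\le\det(\Sigma)^{1/(2k)}\cdot\frac1k\sum_i\sqrt{P_o\lambda_{oi}}.$$

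Since $\sum_oE_o=I$, we have
$$\frac1k\sum_{o,i}\sqrt{P_o\lambda_{oi}}=1-\frac{\mathcal D}{2k}.$$
For the first choice of $k$, Lemma 6(a) gives $\mathcal D\ge\alpha k/4$. For the second, Lemma 6(b) gives $\mathcal D\ge1/288$. In both cases $\mathcal D/(2k)\ge\rho$. Taking the infimum over $w$ proves (3).

**Windows.** Each action of $\pi$ is determined by the observations so far. Applying the two bounds at each level of the policy tree gives
$$\sum_{\tau\in\Gamma(\pi)}\Phi(M_\tau X)\le(1-\rho)^L\,\Phi(X).\tag{4}$$

Now let $X$ have independent standard Gaussian entries. By (2) and AM–GM,
$$\mathbb E\,\Phi(X)\le\sqrt S\ \mathbb E\sqrt{\|X\|_F^2/k}\le S.$$

Let $V$ contain the top $k$ right singular vectors of $M_\tau$. Then $M_\tau^\top M_\tau\succeq\sigma_k(M_\tau)^2VV^\top$, so (2) gives
$$\Phi(M_\tau X)\ge\sigma_k(M_\tau)\,|\det(V^\top X)|^{1/k}.$$
The matrix $V^\top X$ is a standard Gaussian $k\times k$ matrix. By Gram–Schmidt, its absolute determinant is a product of chi variables with $1,\dots,k$ degrees of freedom. Each has expected logarithm at least $\mathbb E\ln|\mathcal N(0,1)|=-0.635\ldots>-\ln2$. Jensen's inequality gives $\mathbb E|\det(V^\top X)|^{1/k}\ge1/2$. Taking expectations in (4) finishes the proof. ∎

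### B.3 Proof of Theorem 2

Use either pair $(k,\rho)$ from Lemma 7, or the pair $(S+1,1)$, for which its conclusion is trivial.

**Rounding.** Fix $\mathbf b\in Q_j$ and a window with $M_\tau\mathbf b\ne0$. Let $y=M_\tau\mathbf b/\|M_\tau\mathbf b\|_1$. Since $\|\mathbf b\|_2\le1$, the Euclidean distance from $y$ to the subspace in step 2 is at most $\sigma_k(M_\tau)/\|M_\tau\mathbf b\|_1$.

The projection of $y$ onto that subspace has norm at most $1$, so it lies within $\eta$ of a grid point. Projecting the grid point onto the simplex cannot increase its distance from $y$. Hence, for every policy $\pi$ on a full block,
$$\sum_{\tau\in\Gamma(\pi)}\big\|M_\tau\mathbf b-\|M_\tau\mathbf b\|_1\mathbf b^\tau\big\|_1\le\sqrt S\Big(\eta+\sum_{\tau\in\Gamma(\pi)}\sigma_k(M_\tau)\Big)\le2\sqrt S\,\eta=\frac\varepsilon{2H^2}.\tag{5}$$

**Values.** The remaining reward of a fixed policy is linear in the starting distribution, with coefficients in $[0,H]$. Extend it linearly to nonnegative vectors. The maximum $V_j^\star$ of these functions is positively homogeneous and $H$-Lipschitz in $\ell_1$. It satisfies
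$$V_j^\star(\mathbf b)=\max_\pi\Big\{G_j(\mathbf b,\pi)+\sum_{\tau\in\Gamma(\pi)}V_{j+1}^\star(M_\tau\mathbf b)\Big\}.$$
Compare this with step 5. By (5), each block adds at most $\varepsilon/(2H)$ to $\max_{\mathbf b\in Q_j}|V_j^\star(\mathbf b)-\hat V_j(\mathbf b)|$. Thus $\hat V_1(\mu_1)\ge V^\star-\varepsilon/2$.

Next let $\tilde V_j(\mathbf b;x)$ be the remaining reward of the output controller when it stores $\mathbf b$ and the state has law $x$. With $\pi$ the policy it selects,
$$\tilde V_j(\mathbf b;\mathbf b)=G_j(\mathbf b,\pi)+\sum_{\tau\in\Gamma(\pi)}\tilde V_{j+1}(\mathbf b^\tau;M_\tau\mathbf b).$$
The function $\tilde V$ is linear and $H$-Lipschitz in its second argument. The same induction, using (5), gives
$$\tilde V_1(\mu_1;\mu_1)\ge\hat V_1(\mu_1)-\varepsilon/2\ge V^\star-\varepsilon.$$

**Running time.** We have $|Q_j|\le(AO)^L(2\sqrt S/\eta+1)^k$. Each maximum in step 5 is found by backward induction on a tree with at most $(AO)^L$ leaves. The total time is $(AO)^{\mathcal O(L)}(SH/\varepsilon)^{\mathcal O(k)}$ times a polynomial in the input length.

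Exact singular vectors are unnecessary. It suffices to find a subspace with residual operator norm at most $\sigma_k(M_\tau)+\eta O^{-L}$, and to compute the points of $Q_\tau$ as rational distributions to accuracy $\eta$. This needs polynomially many bits. It changes (5) by a constant factor, which is absorbed by decreasing $\eta$.

The first pair $(k,\rho)$ gives the first bound of the theorem. The best of the three pairs gives $n^{\mathcal O(\kappa\log n)}$. ∎

## Appendix C: The Threshold at $\alpha=1/2$

### C.1 Proof of Theorem 3

The case of one column is trivial. Let $\mathbb O_s$ denote column $s$, and put $\delta_s=(\|\mathbb O_s\|_2^2-\alpha^2)^{1/2}$. By decreasing $\alpha$ slightly and passing to the limit, we may assume that every $\delta_s>0$.

Each $2\times2$ Gram matrix dominates $\alpha^2I$. So for $s\ne t$ and every $o$,
$$\mathbb O(o|s)\,\mathbb O(o|t)\le\langle\mathbb O_s,\mathbb O_t\rangle\le\delta_s\delta_t.\tag{6}$$
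Say that $s$ *owns* $o$ if $\mathbb O(o|s)>\delta_s$. By (6), an observation has at most one owner. Define $Y\in\mathbb R^{S\times O}$ by
$$Y_{so}=\sqrt{1-\delta_s^2/\mathbb O(o|s)^2}\quad\text{if }s\text{ owns }o,$$
and $Y_{so}=0$ otherwise. Each column of $Y$ has $\ell_1$ norm at most $1$. We show that $Y\mathbb O$ is diagonally dominant by columns, with margin $2\alpha-1$.

Fix $s$, and write $p_o=\mathbb O(o|s)$ and $\delta=\delta_s$. Set
$$y=\Big(\sum_{p_o>\delta}(p_o^2-\delta^2)\Big)^{1/2},\qquad z=\sum_{p_o\le\delta}p_o\sqrt{1-p_o^2/\delta^2}.$$
The diagonal entry is $(Y\mathbb O)_{ss}=\sum_{p_o>\delta}\sqrt{p_o^2-\delta^2}\ge y$. If $t\ne s$ owns $o$, then (6) gives $Y_{to}\le\sqrt{1-p_o^2/\delta^2}$. Hence $\sum_{t\ne s}(Y\mathbb O)_{ts}\le z$. It remains to prove $y-z\ge2\alpha-1$.

State $s$ owns at least one observation. Otherwise $\alpha^2+\delta^2=\sum_op_o^2\le\delta$, which forces $\alpha^2\le1/4$. In particular $y>0$.

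Replace one owned entry by $a=\sqrt{y^2+\delta^2}$ and every other owned entry by $\delta$. This preserves $y$, $z$ and the sum of squares. It does not increase the sum of the entries, because $u\mapsto\sqrt{u+\delta^2}-\delta$ is subadditive. The entries other than $a$ are now at most $\delta$. They sum to at most $1-a$, and their squares sum to $\alpha^2-y^2$.

For each such entry $p$, Cauchy–Schwarz gives
$$y\sqrt{1-p^2/\delta^2}+\delta\cdot\frac p\delta\le a.$$
Multiplying by $p$ and summing gives $yz+\alpha^2-y^2\le a(1-a)$. Equivalently,
$$y-z\ge\frac{\alpha^2-a(1-a)}y.$$

- If $y\ge1/2$, then $a(1-a)\le y(1-y)$, so $y-z\ge\alpha^2/y+y-1\ge2\alpha-1$.
- If $y<1/2$, then $y-z\ge2(\alpha^2-\tfrac14)=(2\alpha-1)(\alpha+\tfrac12)\ge2\alpha-1$.

This proves the dominance claim. The triangle inequality now gives
$$\|\mathbb Ov\|_1\ge\|Y\mathbb Ov\|_1\ge(2\alpha-1)\|v\|_1.\qquad\blacksquare$$

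### C.2 Proof of Proposition 4

Take two classes, $+$ and $-$, of $d=S/2$ states each, and put $\beta=\alpha/\sqrt d$. A state emits:

- its own name, with probability $\alpha$;
- the name of its class, with probability $\beta$;
- the name of a uniformly random state of the other class, with probability $1-\alpha-\beta$.

The last probability is nonnegative for large $d$.

On vectors that sum to zero within each class, $\mathbb O$ multiplies norms by exactly $\alpha$. On vectors that are constant within each class, the two class symbols alone contribute a factor $\beta\sqrt d=\alpha$. These two subspaces are orthogonal complements, and their images are orthogonal. Thus $\sigma_{\min}(\mathbb O)=\alpha$.

Let $v$ be the difference of the uniform distributions on the two classes. Then $\|v\|_1=2$ and $\|\mathbb Ov\|_1=2(2\alpha-1+2\beta)$, as claimed.

Now take $\alpha=1/2$. Start uniformly in class $+$, and at each step resample the state uniformly within its class. Let $P_+$ and $P_-$ be the laws of $L$ observations in the two classes. Their total variation distance is at most $2\beta L=L/\sqrt d$.

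The true posterior gives no mass to class $-$. The posterior computed from a uniform prior gives it expected mass
$$\sum_\tau\frac{P_+(\tau)P_-(\tau)}{P_+(\tau)+P_-(\tau)}\ \ge\ \frac12\sum_\tau\min\{P_+(\tau),P_-(\tau)\}\ \ge\ \frac12\Big(1-\frac L{\sqrt d}\Big).$$
The $\ell_1$ error is at least twice the mass on class $-$. ∎

### C.3 The zero-sum condition

Suppose, as in [3], that $\|\mathbb Ov\|_2\ge\alpha\|v\|_2$ is assumed only for zero-sum $v$. Proposition 4 still applies at $\alpha=1/2$. For $1/2<\alpha\le1$, put $g=2\alpha-1$ and $\alpha'=\alpha-g/4$. We show that $\mathbb O$ is $\Omega(g^{3/2})$-observable.

Choose a maximal family of disjoint pairs of columns whose second singular value is below $\alpha'$. If there are $r$ pairs, they give $r$ orthonormal vectors on each of which the quadratic form $\mathbb O^\top\mathbb O-\alpha^2I$ is at most $\alpha'^2-\alpha^2\le-g/4$.

This form is nonnegative on a hyperplane. Its restriction to the span of those vectors therefore has at most one negative eigenvalue, which is at least $-1$. Comparing traces gives $r\le4/g$.

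Let $E$ be the set of paired states, so $|E|\le8/g$. For zero-sum $v$,
$$\|v_E\|_1\le\sqrt{|E|}\,\|v\|_2\le2\sqrt{8/g}\ \|\mathbb Ov\|_1.$$
By maximality, Theorem 3 applies with $\alpha'$ to the remaining columns. It gives
$$\frac g2\,\|v_{E^c}\|_1\le\|\mathbb Ov_{E^c}\|_1\le\|\mathbb Ov\|_1+\|v_E\|_1.$$
Together these yield $\|v\|_1\le\mathcal O(g^{-3/2})\,\|\mathbb Ov\|_1$. ∎
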